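\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Et}{\widetilde{\mathbb{E}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\un}{\underline{n}}
\newcommand{\Pc}{\mathcal{P}}

\title{Comparing and Pricing Multiple-Arrival Multiple-Deadline Energy Services with Low-Order Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Multiple-Arrival Multiple-Deadline (MAMD) energy service supplies constant power for a given duration inside a given window. We ask when one portfolio of such services can back another, and which price menus are free of arbitrage. Portfolios are divisible, the horizon has $n$ slots, and the supply is revealed before scheduling. Both questions are governed by a structure tensor with $2^n$ entries. If durations are exact, it is NP-hard to approximate within $n^{1-\delta}$ the multiple of one portfolio needed to back another, and a linear program describing the arbitrage-free menus within a factor $\rho$ needs $2^{\Omega(n/\rho)}$ inequalities. Our main theorem shows that a small tolerance changes this. Mutually consistent tensors of order $s$, which form a linear program of size $n^{O(s)}$, can be rounded to one full tensor. With $s=O(\eps^{-1}\log\eps^{-1})$, independent of $n$, this gives the worst-case energy shortfall within $\eps$ times the total energy of the two portfolios. With $s=O(\eps^{-1}\log(\eps^{-1}\log n))$, it answers both questions up to a relative change $\eps$ in the durations on both sides of the comparison. For $n\ge1/\eps$, such a rounding requires $s=\Omega(1/\eps)$.
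\end{abstract}

\section{Introduction}

Renewable generation is easier to absorb when consumers let the supplier decide when they are served. Differentiated energy services turn this freedom into a product. A duration-differentiated service \cite{nayyar} fixes only the number of time slots in which power is delivered. Deadlines were added in \cite{chen}; see also \cite{bitar}. Mo, Chen, Qiu, and Varaiya \cite{mo} study the MAMD model, in which every service has its own arrival time and deadline. They characterize adequate supplies by a structure tensor, prove that an efficient competitive equilibrium exists, and express its prices through one multiplier per tensor entry. The number of entries is exponential in the number of admissible arrival times and deadlines.

For a single known supply this size is harmless, because a maximum flow can replace the tensor. It matters when contracts are signed before the supply is known. Consider a reseller who buys MAMD services from generators and sells other MAMD services to consumers. The generators choose their delivery slots. Can the reseller always honor what it has sold? Which prices prevent it from making a riskless profit? The first question asks when one collection of loads is more flexible than another. The second asks what a consistent price for flexibility is.

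When all windows coincide, the answers are majorization and convexity of the price in the duration; see \cite{nayyar}, and \cite{evans} for a related comparison of storage fleets. For general windows, two monotonicity properties of prices are derived in \cite{mo}. The aggregate flexibility of a fleet has an exact description by exponentially many polymatroid inequalities \cite{mukhi}, as well as tractable outer and inner approximations \cite{barot,zhao}. To our knowledge, no earlier method compares two arbitrary MAMD portfolios to a prescribed accuracy in polynomial time.

In this paper, we obtain the following results for divisible portfolios over $n$ slots, with the supply revealed before scheduling.
\begin{enumerate}
\item With exact durations, the best polynomial-time approximation factor for the exchange rate between two portfolios is $n^{1-o(1)}$, unless P${}={}$NP. The same threshold holds unconditionally for polynomial-size linear descriptions of the arbitrage-free menus (Theorems~\ref{hard} and~\ref{three}).
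\item Tensors whose order depends only on $\eps$ reproduce the full tensor with error $\eps$ per unit of energy. This gives a polynomial-time additive approximation scheme for the worst-case shortfall. For fixed $\eps$, order $O(\log\log n)$ gives a guarantee with no additive error, provided that durations on both sides may change by a fraction $\eps$ (Theorems~\ref{main} and~\ref{market}).
\item The dependence of the order on $\eps$ is optimal up to the logarithmic factors (Theorem~\ref{lower}).
\end{enumerate}

Several ingredients are borrowed. The duality in Section~2 is routine and parallels static arbitrage for options \cite{bertsimas}. The local tensors form a Sherali--Adams relaxation \cite{sherali}. Their rounding uses junction-tree sampling \cite{wainwright}, the geometric spacing of exponential histograms \cite{datar}, and a randomly shifted dissection \cite{arora}. What is specific here is that we dissect the cumulative count of available slots instead of time, and repair the windows that cross a cut by adding slots around it.

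The paper is organized as follows. Section~2 formulates the model, Section~3 treats exact durations, and Section~4 proves the main theorem and its consequences. Section~5 concludes.

\medskip\noindent\textsl{Notation}\\
We write $\un=\{1,\dots,n\}$ and $[x]^+=\max\{x,0\}$. The indicator of a statement is $\one(\cdot)$. For $Y\subseteq\un$ and $h\in\mathbb{R}^n$, we write $Y^c=\un\setminus Y$ and $h(Y)=\sum_{t\in Y}h_t$. Logarithms have base two, and $n\ge2$.

\section{MAMD Portfolios and Prices}

\subsection{Portfolio Model Formulation}

A \emph{service} is an integer triple $(r,a,d)$ with $0\le a<d\le n$ and $1\le r\le d-a$. It delivers one unit of power in $r$ slots of the \emph{window} $\{a+1,\dots,d\}$. Let $\mathcal S$ be the set of services. This is the model of \cite{mo} with every slot boundary admissible. Admitting fewer boundaries only deletes coordinates, and our positive results then remain valid.

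A \emph{portfolio} is a vector $q\in\mathbb{R}_+^{\mathcal S}$ of quantities, with total energy $\|q\|=\sum r\,q_r^{a,d}$. For $0<\theta\le1$, let $q[\theta]$ be the same portfolio with every duration $r$ replaced by the real number $\theta r$.

A supply $h\in\mathbb{R}_+^n$ is \emph{adequate} for $q$ if every service can receive energy $r\,q_r^{a,d}$, at most $q_r^{a,d}$ in each slot of its window and none elsewhere, with at most $h_t$ used in slot $t$. Adequacy for $q[\theta]$ is defined in the same way. As in \cite{mo}, all of $h$ is known when the schedule is chosen.

We say that $q'$ \emph{backs} $q$, written $q\preceq q'$, if every supply adequate for $q'$ is adequate for $q$. A known supply is the special case in which $q'$ contains only single-slot services. Two numbers measure how well $q'$ backs $q$.
\begin{itemize}
\item The \emph{exchange rate} $\rho(q,q')$ is the infimum of all $\rho\ge0$ with $q\preceq\rho q'$.
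\item The \emph{worst-case shortfall} $\Gamma(q,q')$ is the maximum, over supplies adequate for $q'$, of the least energy of $q$ that must go unserved.
\end{itemize}
A price menu $\pi\in\mathbb{R}^{\mathcal S}$ is \emph{arbitrage-free} if $q\preceq q'$ implies $\pi\cdot q\le\pi\cdot q'$. Let $\Pc$ be the cone of such menus.

For example, let $n=3$. The services $(1,0,3)$ and $(1,1,2)$ together back $(1,0,2)$ and $(1,1,3)$, whichever slot is chosen for $(1,0,3)$. Now charge one per unit of energy in windows of length at most two, and nothing in the full window. This menu is nondecreasing in the duration and nonincreasing in the window, as the two properties in \cite{mo} require. Nevertheless, the above trade earns one unit without risk.

\subsection{Structure Tensor Revisited}

For $Y\subseteq\un$, $0\le t\le n$, and real $r\ge0$, define
\[
K_t=|Y\cap\{1,\dots,t\}|,\qquad H_r^{a,d}(Y)=[r-(K_d-K_a)]^+,\qquad D_q(Y)=\sum_{\mathcal S}q_r^{a,d}H_r^{a,d}(Y).
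\]
Thus $D_q(Y)$ is the energy that $q$ must draw outside $Y$. The function $D_{q[\theta]}$ uses $H_{\theta r}^{a,d}$ in place of $H_r^{a,d}$. The numbers $h(Y^c)-D_q(Y)$ are the entries of the structure tensor of \cite{mo}.

\begin{thm}\label{dual}
We have $\Gamma(q,q')=\max_Y\,(D_q(Y)-D_{q'}(Y))$. In particular, $q\preceq q'$ if and only if $D_q\le D_{q'}$, and this also holds for real durations. Moreover, $\pi\in\Pc$ if and only if
\begin{equation}\label{cone}
\pi_r^{a,d}=\sum_{Y\subseteq\un}\alpha_YH_r^{a,d}(Y)\quad\text{for all }(r,a,d)\in\mathcal S
\end{equation}
for some numbers $\alpha_Y\ge0$.
\end{thm}

\begin{proof}
By the max-flow min-cut argument of \cite{horn,mo}, the largest energy of $q$ that $h$ can deliver is
\[
\min_Y\Big(h(Y^c)+\sum_{\mathcal S} q_r^{a,d}\min\{r,K_d-K_a\}\Big).
\]
The unserved energy is therefore $\max_Y(D_q(Y)-h(Y^c))$. In particular, every $h$ adequate for $q'$ satisfies $h(Y^c)\ge D_{q'}(Y)$. Equality is attained when each load of $q'$ draws as much as possible inside $Y$ and $h$ is the resulting consumption. Maximizing over $h$ gives the formula for $\Gamma$.

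Every vector in $\mathbb{R}^{\mathcal S}$ has the form $q'-q$. Hence $\pi\in\Pc$ exactly when $\pi\cdot v\ge0$ for all $v$ such that $v\cdot H(Y)\ge0$ for every $Y$. Farkas' lemma gives \eqref{cone}.
\end{proof}

Formula \eqref{cone} is the price formula of \cite{mo} with arbitrary nonnegative multipliers. Up to scaling, an arbitrage-free menu is $\E H(Y)$ for a random set $Y$. One may think of $Y$ as the set of slots with free energy, all other slots costing one.

\subsection{Local Tensor Families}

The distribution of a random set is a tensor of order $n$. We replace it by its low-order marginals. For $T\subseteq\{0,\dots,n\}$, let $\mathcal K_T$ be the set of vectors $(K_t)_{t\in T}$ arising from sets $Y\subseteq\un$.

A \emph{local family of order $s\ge2$} consists of probability distributions $\mu_T$ on $\mathcal K_T$, one for each $|T|\le s$, such that $\mu_{T'}$ is the marginal of $\mu_T$ whenever $T'\subseteq T$. Indexed by the increments of $K$, each $\mu_T$ has the format of a structure tensor of order at most $s$.

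We write $\mu[H_r^{a,d}]$ for the expectation under $\mu_{\{a,d\}}$, and define $\mu[D_q]$ by linearity. Local families are described by $n^{O(s)}$ variables and linear constraints. Let $\Pc_s$ be the cone of nonnegative multiples of the menus $\mu[H]$. Every random set gives a local family, so $\Pc\subseteq\Pc_s$.

\section{Comparison with Exact Durations}

For $\rho\ge1$, call a cone $\Pc'\supseteq\Pc$ a \emph{$\rho$-approximation} if for every $\pi\in\Pc'$ there is $\pi^*\in\Pc$ with $\pi/\rho\le\pi^*\le\pi$. We use two known results.
\begin{itemize}
\item For every $\delta>0$, it is NP-hard to approximate the clique number $\omega(G)$ of an $N$-vertex graph within $N^{1-\delta}$ \cite{zuckerman}.
\item Let $M$ be a nonnegative matrix indexed by pairs of subsets of $\underline N$, with $M(V,J)=\rho$ if $V\cap J=\emptyset$ and $M(V,J)=\rho-1$ if $|V\cap J|=1$. Then its nonnegative rank is $2^{\Omega(N/\rho)}$ \cite{braun}; see also \cite{braverman}. The use of this matrix against approximate linear programs comes from \cite{bfps}.
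\end{itemize}

\begin{thm}\label{hard}
\textup{(a)} Deciding whether $q\preceq q'$ is coNP-complete. For every $\delta>0$, it is NP-hard to approximate $\rho(q,q')$ within $n^{1-\delta}$.

\textup{(b)} For $n\ge6$, every homogeneous linear system whose solution set projects onto a $\rho$-approximation of $\Pc$ has $2^{\Omega(n/\rho)}$ inequalities.
\end{thm}

\begin{proof}
Group the first $4N+2$ slots into the \emph{pairs} $\{2i-1,2i\}$, $1\le i\le 2N+1$. The number of pairs disjoint from $Y$ is $e=\sum_iH_1^{2i-2,2i}$. For $i<j$, let
\[
X_{ij}=H_{j-i}^{2i-1,\,2j-1}.
\]
Its window consists of the slots $2i$ and $2j-1$ and the $j-i-1$ pairs between them. Hence
\begin{equation}\label{gadget}
0\le X_{ij}\le1+e.
\end{equation}
If $e=0$, then $X_{ij}=1$ exactly when $2i,2j-1\notin Y$ and each intermediate pair has exactly one slot in $Y$.

For $i\in\underline N$, put $i'=N+1+i$. Let $C=H_2^{2N,2N+2}$, whose window is the central pair. When $e=0$, the above description shows that
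\begin{equation}\label{product}
X_{ii'}=1\ \Rightarrow\ C=1,\qquad X_{ii'}=X_{jj'}=1\ \Rightarrow\ X_{ij'}=1.
\end{equation}
For a graph $G$ on a vertex set $V\subseteq\underline N$, define portfolios by
\[
D_{q_G}=\sum_{i\in V}X_{ii'},\qquad D_{q'_G}=C+2Ne+N\!\!\sum_{\substack{i\ne j\in V\\ \text{nonadjacent}}}\!\!X_{ij'}.
\]
We claim that $\rho(q_G,q'_G)=\omega(G)$. This is trivial if $V=\emptyset$, so assume $\omega(G)\ge1$.

If $e\ge1$, then $D_{q_G}\le2Ne\le D_{q'_G}$ by \eqref{gadget}. If $e=0$, let $J=\{i\in V:X_{ii'}=1\}$, so that $D_{q_G}=|J|$. By \eqref{product}, $D_{q'_G}\ge N$ when $J$ is not a clique, and $D_{q'_G}\ge1$ when $J$ is a nonempty clique. In all cases, $D_{q_G}\le\omega(G)D_{q'_G}$.

Conversely, for $J\subseteq\underline N$, choose $Y_J$ with exactly one slot in each pair, such that each of the slots $2i-1$ and $2i'$ lies in $Y_J$ exactly when $i\in J$. Then $e=0$, $C=1$, and $X_{ij'}=\one(i,j\in J)$. A maximum clique $J$ attains the ratio $\omega(G)$, which proves the claim. Taking $n=4N+2$ gives both hardness statements in (a). A violating set $Y$ certifies $q\not\preceq q'$, so the decision problem is in coNP.

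For (b), take $N=\lfloor(n-2)/4\rfloor$. Let $q_V,q'_V$ be the portfolios of the edgeless graph on $V$, so that $q_V\preceq q'_V$. Every $\pi$ in a $\rho$-approximation satisfies
\[
\pi\cdot q_V\le\rho\,\pi^*\cdot q_V\le\rho\,\pi^*\cdot q'_V\le\rho\,\pi\cdot q'_V.
\]
By Farkas' lemma, on the solutions of the linear system, $\pi\cdot(\rho q'_V-q_V)$ is a fixed nonnegative combination of the slacks of its inequalities. For each $J$, evaluate these slacks at a solution projecting to $H(Y_J)$. This gives a nonnegative factorization of
\[
M(V,J)=\rho D_{q'_V}(Y_J)-D_{q_V}(Y_J)
\]
whose inner dimension is the number of inequalities. The entry is $\rho$ if $V\cap J=\emptyset$ and $\rho-1$ if $|V\cap J|=1$. The rank bound completes the proof.
\end{proof}

The factor $n$ is attained by tensors of order three. The proof uses the quantile rounding familiar from metric labeling \cite{chekuri}.

\begin{thm}\label{three}
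The cone $\Pc_3$ is an $n$-approximation of $\Pc$. Consequently, $\rho(q,q')$ can be approximated within a factor $n$ in polynomial time.
\end{thm}

\begin{proof}
Let $\mu$ have order three, and fix $b\in\{0,\dots,n-1\}$. Let $Q_t$ be the quantile function of $Z_t=K_t-K_b$. Under $\mu_{\{b,t-1,t\}}$ we have $Z_{t-1}\le Z_t\le Z_{t-1}+1$, so $Q_{t-1}\le Q_t\le Q_{t-1}+1$. For $U$ uniform on $(0,1)$, the increments of $t\mapsto Q_t(U)$ therefore define a random set $Y_b$.

Every coupling of $Z_a$ and $Z_d$ satisfies
\[
\E[r+Z_a-Z_d]^+=\int\Pr(Z_d<z\le Z_a+r)\,dz\ge\int\big[\Pr(Z_a+r\ge z)-\Pr(Z_d\ge z)\big]^+dz,
\]
with equality for the quantile coupling. Since $\mu_{\{b,a,d\}}$ is a coupling, $\E H_r^{a,d}(Y_b)\le\mu[H_r^{a,d}]$. Equality holds when $a=b$. Choosing $b$ uniformly gives $\mu[H]/n\le\E H(Y_b)\le\mu[H]$.

It follows that the supremum of $\pi\cdot q$ over $\pi\in\Pc_3$ with $\pi\cdot q'\le1$ lies between $\rho(q,q')$ and $n\rho(q,q')$. This is a linear program of polynomial size.
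\end{proof}

The proof also shows that order three is exact when only one arrival time is traded. The difficulty in Theorem~\ref{hard} thus comes from combining multiple arrivals with multiple deadlines.

\section{A Low-Order Tensor Approximation}

\subsection{Rounding a Local Family}

The hard instances above depend on a single slot in a long duration. The next theorem shows that little else stands between a local family and a random set.

\begin{thm}\label{main}
There is an absolute constant $c$ with the following property. Let $0<\eps\le1/2$, and let $\mu$ be a local family of order $s$.

\textup{(a)} If $s\ge c\,\eps^{-1}\log\eps^{-1}$, there is a random set $Y\subseteq\un$ such that
\begin{equation}\label{additive}
\big|\E H_r^{a,d}(Y)-\mu[H_r^{a,d}]\big|\le\eps r.
\end{equation}

\textup{(b)} If $s\ge c\,\eps^{-1}\log(\eps^{-1}\log n)$, there is a random set $Y\subseteq\un$ such that
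\begin{equation}\label{relative}
\mu[H_{(1-\eps)r}^{a,d}]\le\E H_r^{a,d}(Y)\le\mu[H_{(1+\eps)r}^{a,d}].
\end{equation}

In each part, the same random set works for all windows and all real $0<r\le d-a$.
\end{thm}

\begin{proof}
Put $A=\lceil8/\eps\rceil$ and $\lambda=\lceil\log(n+1)\rceil$. Let $w$ be the least integer with
\[
2^w\ge2(A+2)/\eps\quad\text{in part (a)},\qquad 2^w\ge12A(\lambda+1)/\eps\quad\text{in part (b)}.
\]
We show that $s\ge6(w+1)(2A+5)$ suffices.

\medskip\noindent\emph{Step 1: From counts to positions.}
For a set $Y$ and an integer $m$, called an \emph{index}, let $P_m$ be the least $t\in\{0,\dots,n\}$ with $K_t\ge m$. Put $P_m=n+1$ if there is no such $t$. Thus $P_m=0$ for $m\le0$, and $P_m$ is the $m$th element of $Y$ for $1\le m\le|Y|$. We have
\[
\one(P_m=p)=\one(K_p\ge m)-\one(K_{p-1}\ge m),\qquad0\le p\le n+1,
\]
with the conventions $K_{-1}=-\infty$ and $K_{n+1}=+\infty$.

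Let $B$ be a set of at most $s/2$ indices. An event prescribing all $P_m$, $m\in B$, involves at most $s$ counts, so $\mu$ gives it a probability. This probability is zero if no set $Y$ realizes the event. If an event $F$ involves at most $s-2$ counts, consistency and telescoping give
\begin{equation}\label{telescope}
\sum_{p=0}^t\mu(F,\ P_m=p)=\mu(F,\ K_t\ge m).
\end{equation}
Taking $t=n+1$ shows that we have defined probability distributions for the vectors $(P_m)_{m\in B}$, with consistent marginals. We call them the \emph{local laws}.

Applying \eqref{telescope} once per index, and then inclusion--exclusion, gives a second fact. Under a local law, any Boolean combination of events $P_m\le a$ and $P_m\le d$ has the same probability as the corresponding combination of $K_a\ge m$ and $K_d\ge m$ under $\mu_{\{a,d\}}$.

\medskip\noindent\emph{Step 2: A random dissection of the indices.}
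Let $L=\lambda+w+1$, and choose $\sigma$ uniformly in $\{0,\dots,2^{L-1}-1\}$. An index $m$ is \emph{$\ell$-aligned} if $2^\ell$ divides $m+\sigma$. For $0\le\ell\le L-1$, a fixed index is $\ell$-aligned with probability $2^{-\ell}$.

The integer interval $[-\sigma,2^L-\sigma]$ contains $[0,n+1]$ and is called the \emph{root}. A \emph{block of level $\ell$} is a closed interval between consecutive $\ell$-aligned indices of the root. A block of positive level has two halves, which share its midpoint.

For a block $I$ of level $\ell$, define its \emph{bag} $B(I)$ as follows. An index $m\in I$ belongs to $B(I)$ if, for some $j\ge\max\{0,\ell-w\}$, it is $j$-aligned and lies within $(A+2)2^j$ of an endpoint or the midpoint of $I$. Values $j>\ell$ add nothing, so
\[
|B(I)|\le3(w+1)(2A+5)\le s/2.
\]
The bag contains the endpoints, and also the midpoint if $\ell\ge1$. We need two further properties.
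\begin{enumerate}
\item[(B1)] If $I'$ is a half of $I$, then $B(I)\cap I'\subseteq B(I')$.
\item[(B2)] Let $0\le j\le\lambda$. If $m<m'$ lie in a common block of level $j+w$ and $m'-m\le(A+2)2^j$, then one bag contains all $j$-aligned indices of $[m,m']$.
\end{enumerate}
For (B1), note that among the endpoints and midpoint of $I$, the one nearest to an index of $I'$ is an endpoint of $I'$. For (B2), take a smallest block containing $[m,m']$. Its level is at most $j+w$. If the level is zero, its bag is the whole block. Otherwise, its midpoint lies between $m$ and $m'$, and the definition of the bag applies with this $j$.

\medskip\noindent\emph{Step 3: Sampling.}
Given $\sigma$, draw the positions in the root bag from their local law. Proceed down the tree. For each half $I'$ of a block $I$, draw the positions in $B(I')$ from their local law, conditioned on the values already drawn on $B(I)\cap I'$.

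By (B1), these are all the previously drawn positions with indices in $I'$. The two halves share only the midpoint, whose position has already been drawn. Thus no position is drawn twice, and by induction every bag has its local law, given $\sigma$.

The bags of level zero contain all pairs of consecutive indices. Hence $P_m=0$ exactly for $m\le0$, and the later positions increase strictly until they reach $n+1$, where they stay. They are therefore the positions of a random set $Y_0\subseteq\un$.

\medskip\noindent\emph{Step 4: What is preserved for one service.}
Fix a window and a duration $r$, and omit the superscript of $H$. Let $g=2^j$, where $j\ge0$ is least with $r\le Ag$. Then $j\le\lambda$. Put $\gamma=2(g-1)$. If $g>1$, then $g<2r/A$, so in all cases
\begin{equation}\label{gamma}
\gamma\le4r/A\le\eps r/2.
\end{equation}
We compare two experiments. In the first, with expectation $\E$, the counts $(K_a,K_d)$ are those of $Y_0$. In the second, with expectation $\Et$, they are drawn from $\mu_{\{a,d\}}$ independently of $\sigma$.

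In either experiment, let $m$ be the largest $j$-aligned index with $m\le K_a$, and let $m'$ be the smallest with $m'>K_d$. Both lie in the root. With $k=K_d-K_a$ and $\hat k=m'-m-1$, we have
\begin{equation}\label{khat}
k\le\hat k\le k+\gamma.
\end{equation}
Call $(m,m')$ \emph{split} if a $(j+w)$-aligned index lies strictly between $m$ and $m'$. Call it \emph{visible} if it is not split and $m'-m\le(A+2)g$. Let $\chi$ be the indicator of visibility. If $k<r$, then \eqref{khat} gives $m'-m\le(A+2)g$, so the pair is either visible or split.

Given $\sigma$, the event that $(m,m')$ equals a prescribed visible pair $(u,u')$ is
\[
P_u\le a<P_{u+g},\qquad P_{u'-g}\le d<P_{u'}.
\]
By (B2), these indices lie in one bag. By Steps 1 and 3, the event has the same probability in both experiments. Thus, for every function $f$,
\begin{equation}\label{key}
\E[\chi f(m,m',\sigma)]=\Et[\chi f(m,m',\sigma)].
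\end{equation}
Since consecutive $j$-aligned indices share a bag, the same argument shows that $(m,\sigma)$ has the same distribution in both experiments.

\medskip\noindent\emph{Step 5: Proof of (a).}
Take $Y=Y_0$. Let $F$ be the event that a $(j+w)$-aligned index lies in the open interval $(m,m+(A+2)g)$. It depends only on $(m,\sigma)$, so its probability is the same in both experiments. Such an index is also $j$-aligned, so it lies in $(K_a,K_a+(A+2)g)$. Independence in the second experiment gives
\[
\Pr(F)\le(A+2)g\,2^{-j-w}\le\eps/2.
\]
If $k<r$ and the pair is split, then $F$ occurs. Hence, in both experiments,
\[
\chi[r-\hat k]^+\le[r-k]^+\le\chi[r-\hat k]^++\gamma+r\,\one(F).
\]
By \eqref{key} and \eqref{gamma}, both expectations of $[r-k]^+$ lie in one interval of length $\eps r$. This proves \eqref{additive}.

\medskip\noindent\emph{Step 6: The upper bound in (b).}
For $w\le\ell\le w+\lambda$, put $R_\ell=A2^{\ell-w}$. For each such $\ell$ and each $\ell$-aligned index $u$ with $1\le P_u\le n$, form the \emph{patch} $\{t\in\un:|t-P_u|<R_\ell\}$. Let $Y$ be the union of $Y_0$ and all patches. The symbols $K,P,k,m,m'$ continue to refer to $Y_0$.

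Suppose that $(m,m')$ is split by an index $u$. Since $u$ is $j$-aligned, we have $K_a<u\le K_d$, and so $P_u$ lies in the window. Both $d-a$ and $R_{j+w}=Ag$ are at least $\lceil r\rceil$. The patch of level $j+w$ at $u$ therefore covers at least $\lceil r\rceil$ slots of the window, and $H_r(Y)=0$.

We also have $H_r(Y)=0$ when $k\ge r$. Consequently,
\[
H_r(Y)\le\chi[r-k]^+\le\chi[r+\gamma-\hat k]^+.
\]
By \eqref{key}, \eqref{khat}, and \eqref{gamma}, we obtain $\E H_r(Y)\le\Et[r+\gamma-k]^+\le\mu[H_{(1+\eps)r}]$.

\medskip\noindent\emph{Step 7: The lower bound in (b).}
Suppose that the patch of level $\ell$ at $u$ meets the window. The elements of $Y_0$ occupy distinct slots. So if $P_u\le a$, then $K_a-u\le a-P_u<R_\ell$, and if $P_u>d$, then $u-K_d\le P_u-d<R_\ell$. Otherwise $K_a<u\le K_d$. In every case, $m-R_\ell<u<m'+R_\ell$. Define
\[
\Lambda=\sum_{\ell=w}^{w+\lambda}\min\{r,2R_\ell\}\cdot\big|\{u:\ u\text{ is $\ell$-aligned},\ m-R_\ell<u<m'+R_\ell\}\big|.
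\]
This is a function of $(m,m',\sigma)$. A patch of level $\ell$ has fewer than $2R_\ell$ slots. Thus either $\Lambda\ge r$, or the patches add at most $\Lambda$ slots to the window. In both cases $H_r(Y)\ge[r-\hat k-\Lambda]^+$, and \eqref{key} gives
\begin{equation}\label{transfer}
\E H_r(Y)\ge\Et\big[\chi\,[r-\hat k-\Lambda]^+\big].
\end{equation}
In the second experiment, fix $(K_a,K_d)$ with $k<r$. If the pair is split, the term $\ell=j+w$ gives $\Lambda\ge r$. The factor $\chi$ can therefore be dropped for these counts.

Every index counted at level $\ell$ lies in
\[
[K_a-g-R_\ell+2,\ K_d+g+R_\ell-1].
\]
This interval does not depend on $\sigma$, and it contains $k+\gamma+2R_\ell\le2r+2R_\ell$ integers. Averaging over $\sigma$, we get
\[
\E_\sigma\Lambda\le\sum_{\ell=w}^{w+\lambda}\min\{r,2R_\ell\}\frac{2r+2R_\ell}{2^\ell}\le\sum_{\ell=w}^{w+\lambda}\frac{6rR_\ell}{2^\ell}=\frac{6rA(\lambda+1)}{2^w}\le\frac{\eps r}{2}.
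\]
The conditional mean of the integrand in \eqref{transfer} is thus at least
\[
[r-k-\gamma-\eps r/2]^+\ge[(1-\eps)r-k]^+.
\]
The same bound is trivial when $k\ge r$. Averaging over $(K_a,K_d)$ completes the proof.
\end{proof}

The proof explains why the horizon hardly matters. A service of duration $r$ needs only every $\Theta(1+\eps r)$th element of $Y$, and only $O(1/\eps)$ of these at a time, however long its window is. Services of very different durations need not be tracked together. The factor $\log\log n$ enters only because the patches of $\lambda+1$ levels share one error budget.

\subsection{Portfolio Comparison and Pricing}

We extend each menu to real durations in $[0,d-a]$ by linear interpolation, with $\pi_0^{a,d}=0$. This agrees with the definition of $H_r^{a,d}$ for real $r$. Let $s_1$ and $s_2$ be the least orders allowed in parts (a) and (b) of Theorem~\ref{main}.

\begin{thm}\label{market}
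Let $0<\eps\le1/2$.

\textup{(a)} A linear program of size $n^{O(s_1)}$ computes a number between $\Gamma(q,q')$ and $\Gamma(q,q')+\eps(\|q\|+\|q'\|)$. For fixed $\eps$ and rational data, this takes polynomial time.

\textup{(b)} For every $\pi\in\Pc_{s_2}$, there is an arbitrage-free menu $\pi^*$ such that, in every window and for every duration,
\[
\pi_{(1-\eps)r}\le\pi^*_r\qquad\text{and}\qquad\pi^*_{(1-\eps)r}\le\pi_r.
\]

\textup{(c)} There is a linear system of size $n^{O(s_2)}$ in $q$, $q'$, and auxiliary variables that is feasible whenever $q\preceq q'[1-\eps]$. Every solution gives nonnegative functions $G_T$ on $\mathcal K_T$ with
\begin{equation}\label{certificate}
D_{q'}(Y)-D_{q[1-\eps]}(Y)=\sum_{|T|\le s_2}G_T\big((K_t)_{t\in T}\big)\qquad\text{for all }Y\subseteq\un,
\end{equation}
and hence certifies that $q[1-\eps]\preceq q'$.
\end{thm}

\begin{proof}
For (a), maximize $\mu[D_q]-\mu[D_{q'}]$ over local families of order $s_1$. Single sets are feasible, so the value is at least $\Gamma(q,q')$. Summing \eqref{additive} with the weights $q$ and $q'$ gives the upper bound.

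For (b), write $\pi=\alpha\,\mu[H]$ and take $\pi^*=\alpha\,\E H(Y)$. Apply \eqref{relative} at the durations $r$ and $(1-\eps)r$, and use $(1+\eps)(1-\eps)\le1$.

For (c), suppose that $q\preceq q'[1-\eps]$. For every local family of order $s_2$, the same two applications of \eqref{relative}, together with Theorem~\ref{dual}, give
\[
\mu[D_{q[1-\eps]}]\le\E D_q(Y)\le\E D_{q'[1-\eps]}(Y)\le\mu[D_{q'}].
\]
So the minimum of $\mu[D_{q'}]-\mu[D_{q[1-\eps]}]$ over local families is nonnegative. The portfolios enter this linear program only through its objective. The existence of a dual solution of nonnegative value is therefore a linear system in $q$, $q'$, and the dual variables, and it is feasible by strong duality.

For any solution of this system, let $G_T$ be the reduced costs of the entries of $\mu_T$, which are nonnegative. The objective at any local family equals the dual value plus $\sum_T\langle G_T,\mu_T\rangle$. Evaluate this identity at the family of a single set $Y$, and add the dual value to $G_\emptyset$. This gives \eqref{certificate}.
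\end{proof}

Part (c) lets a reseller who holds $q'$ optimize any linear objective over its sales $q$. It does at least as well as the best portfolio backed by $q'[1-\eps]$. Whichever slots the generators choose for $q'$, every consumer can receive a fraction $1-\eps$ of the contracted energy. The size of this program, $n^{O(\log\log n)}$ for fixed $\eps$, is slightly more than polynomial.

\subsection{Necessary Tensor Order}

We use the following result on parity equations \cite{grigoriev,schoenebeck}. There are $c_0>0$ and an integer $\Delta$ such that, for all large $N$, some system of $\Delta N$ equations modulo two, each in three of $N$ Boolean variables, has two properties. First, every assignment violates at least a quarter of the equations. Second, there are consistent distributions on all sets of at most $c_0N$ variables, each supported on assignments that satisfy the equations within its set.

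\begin{thm}\label{lower}
There are $c_1,\eps_0>0$ such that, for $0<\eps\le\eps_0$ and $n\ge1/\eps$, some local family of order at least $c_1/\eps$ admits no random set satisfying \eqref{additive} for all services. The same holds for \eqref{relative}.
\end{thm}

\begin{proof}
Since $H_r$ is $1$-Lipschitz in $r$, \eqref{relative} implies \eqref{additive}. It suffices to treat \eqref{additive}.

Take the above system with $N=\lfloor1/(1100(\Delta+1)\eps)\rfloor$. For each equation $x_i+x_j+x_l\equiv b$, with $b\in\{0,1\}$, introduce a new bit $z$. There are now $M=(\Delta+1)N$ bits, and $\beta=\eps M\le1/1100$. Let $\Phi$ be the average of $(x_i+x_j+x_l-2z-b)^2$ over the equations. Every assignment of the $M$ bits has $\Phi\ge1/4$. Extend the local distributions by setting $z=\lfloor(x_i+x_j+x_l)/2\rfloor$. Each square then has local expectation zero.

Name all the bits $x_1,\dots,x_M$, and encode them as a set with exactly one slot in each of the first $M$ pairs, where $x_i=\one(2i-1\in Y)$. Each $K_t$ depends on at most three original variables. This defines a local family $\mu$ of order $\lfloor c_0N/3\rfloor$. On such sets, the function from the proof of Theorem~\ref{hard} is $X_{ij}=x_i(1-x_j)$.

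Suppose that a random set $Y$ satisfies \eqref{additive}, and define its bits by $x_i=\one(2i-1\in Y)$. The service of duration one on a pair shows that the pair is empty with probability at most $\eps$. The service of duration two shows that the expected count in the pair is at most $1+2\eps$, so the pair is full with probability at most $3\eps$. Hence the number $e$ of empty pairs among the first $M$ has $\E e\le\beta$, and some pair among them is empty or full with probability at most $4\beta$.

By \eqref{gadget}, it follows that
\[
\big|\E X_{ij}-\E[x_i(1-x_j)]\big|\le4\beta+\E e\le5\beta.
\]
Also, \eqref{additive} gives $|\E X_{ij}-\mu[X_{ij}]|\le\beta$ and $|\E x_i-\mu[x_i]|\le\beta$. Thus every first and second moment of the bits is within $7\beta$ of its local value. The absolute coefficients of each expanded square sum to at most $36$. Therefore $\E\Phi\le252\beta<1/4$, a contradiction.
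\end{proof}

\section{Conclusions and Future Work}

We have studied the comparison and pricing of divisible MAMD portfolios when the supply is revealed before scheduling. With exact durations, polynomial-size linear programs cannot describe the arbitrage-free menus much better than within a factor $n$. With a small tolerance, consistent tensors of low order suffice. For a fixed tolerance, the order is constant for an additive guarantee and doubly logarithmic in the horizon for a relative one.

Three questions remain. We do not know whether the factor $\log\log n$ can be removed from the relative guarantee. We also do not know whether the tolerance in Theorem~\ref{market}(c) can be placed on the sold portfolio alone. Finally, our results do not cover schedules chosen while the supply is still being revealed. The exponents obtained here are large, so the practical accuracy of orders three and four also deserves a numerical study.

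\end{document}
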